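# Appropriate use of repeated residual diagnostics in choosing the error distribution of a regression model

Claude

*Autonomous unpublished manuscript*

## Abstract

The error distribution of a regression model is often chosen by fitting, inspecting a histogram or Q-Q plot of the residuals, and fitting again. This paper asks when the usual confidence interval for a slope survives that process, whatever rule the analyst follows. First, I show that it does not survive in general. Two sets of sorted residuals can lower the limiting coverage, and enough of them can bring it close to zero. Next, I show that a vanishing amount of noise, added to the residuals before each inspection, restores the nominal coverage for every rule. The estimators still use the original data, and the intervals are not widened. The required noise level is determined, up to logarithmic factors, for every error density with finite variance and finite Fisher information. It is about $n^{-2/5}$ for light tails and $n^{-(2\nu+1)/(5\nu+4)}$ for the tails of a $t_\nu$ distribution. The level $n^{-1/3}$ is always sufficient.

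## 1 Introduction

Ordinary least squares (OLS) is inefficient when the errors are not normal, and residual plots are the usual guide to a better error model. Kim (2023) turned this practice into an estimation procedure. One examines the OLS residuals, refits with a kernel estimate of the efficient score, and then tries parametric error distributions until the residuals look appropriate. The final standard error treats the chosen distribution as if it had been fixed in advance. This seems harmless, because a histogram does not show which residual belongs to which covariate value.

Several authors have studied inference after a choice based on the data. Hogg, Fisher and Randles (1975) showed that a two-sample rank test keeps its level when its scores are chosen from the pooled order statistics. Their argument involves no fitted coefficients. Guggenberger (2010) showed that a Hausman pretest can distort the size of a subsequent test. Berk et al. (2013) protected against arbitrary variable selection by widening the intervals. Tian and Taylor (2018) and Zrnic and Jordan (2023) randomized the selection and then corrected the inference. Rasines and Young (2023) allowed arbitrary selection from responses perturbed by noise of variance $\tau^2$. Their method also covers variable selection, but it multiplies the variance used for inference by $1+v/\tau^2$, where $v$ is the error variance. Sarfati and Vilfort (2026) made an estimator asymptotically independent of a specified vector of diagnostic statistics, which protects against screening rules based on that vector.

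An analyst who compares whole residual plots is not restricted to a specified vector of statistics. The goal of this paper is to find when such an analyst needs no correction at all. This requires an approximation in total variation for several dependent sets of sorted residuals, jointly with the event that an interval covers its target. The closest related problem is that of detecting dependence between two unmatched samples (Bai and Hsing, 2005; Jiao, Wu and Xu, 2025). Here the samples are almost identical, and the question is whether a very small change in their dependence can be detected.

In Section 2, I derive the noise level at which repeated residual displays stop revealing information about the fits. In Section 3, I show that the same level separates valid from invalid inference. Section 4 gives examples, and Section 5 discusses the scope of the results.

## 2 Residual displays in semiparametric regression models

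Consider $n$ independent observations from the model of Kim (2023),
$$
Y=m(X;\beta_0)+\epsilon,\qquad E(\epsilon)=0,\qquad \operatorname{Var}(\epsilon)=v<\infty ,
$$
where $X$ and $\epsilon$ are independent. The covariates may be discrete or continuous.

**Condition 1.** The error density $f$ is absolutely continuous, and $I_f=\int (f')^2/f<\infty$.

**Condition 2.** The function $m(x;\cdot)$ is differentiable at $\beta_0$, with gradient $m'(x)$. On a fixed neighborhood of $\beta_0$ it has a Lipschitz constant $L(x)$, where $Ee^{cL(X)}<\infty$ for some $c>0$.

For $w\in\mathbb R^n$, let $\mathcal D(w)$ be the vector obtained by subtracting the mean and sorting. The analyst makes a fixed number $J$ of trials. Trial $k$ produces an estimator $\hat\beta_k$ with residuals $e_{ki}=Y_i-m(X_i;\hat\beta_k)$. The analyst sees only the *display*
$$
D_k=\mathcal D(e_k+\tau Z_k).
$$
Here $\tau=\tau_n\ge0$ is nonrandom, and $Z_1,\dots,Z_J$ are fresh standard normal vectors. Histograms, Q-Q plots, Cullen and Frey graphs and Shapiro–Wilk tests can all be computed from a display. Ordinary practice is $\tau=0$.

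**Condition 3.** Each $\hat\beta_k$ is a measurable function of the sample and of $D_1,\dots,D_{k-1}$, and $U_k=n^{1/2}(\hat\beta_k-\beta_0)=O_P(1)$.

Thus each fitting method may be chosen after the earlier displays have been seen.

### 2.1 Approximation of repeated displays

Define
$$
p_j=P\{j\tau\le\epsilon<(j+1)\tau\},\qquad
\kappa=\sum_{j\in\mathbb Z}\min(1,np_j),\qquad
R_n=\frac{\kappa}{n^2\tau^4},
$$
and put $R_n=\infty$ when $\tau=0$. Up to a constant factor, $\kappa$ is the expected number of nonempty bins in a histogram of the errors with bin width $\tau$.

Let $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_n)$, and let $D_k^0=\mathcal D(\boldsymbol\epsilon+\tau Z_k)$ be the display that the true errors would give. Write TV for the total variation distance between laws. Throughout, $A$ is a sufficiently large absolute constant.

**Theorem 1.** *Assume Conditions 1–3 and $R_n\le(\log n)^{-A}$. Let $V$ be any function of the sample that takes at most $n$ values. Then*
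$$
\mathrm{TV}\{(\boldsymbol\epsilon,V,D_1,\dots,D_J),\ (\boldsymbol\epsilon,V,D_1^0,\dots,D_J^0)\}\to0 .
$$

The proof is given in S1–S3 of the Supporting Information. The variable $V$ may involve $\beta_0$. For example, it may record which of several intervals contain the true slope. Given the errors, the displays carry asymptotically no information about $V$.

### 2.2 Noise threshold

Let $\Sigma=\operatorname{Var}\{m'(X)\}$. The squared distance between two fits is
$$
\Delta=(U_1-U_2)^{\rm T}\Sigma(U_1-U_2).
$$
With less noise, the displays reveal this distance.

**Theorem 2.** *Assume Conditions 1–3 and $R_n\ge(\log n)^A$. Suppose that $\hat\beta_1$ and $\hat\beta_2$ are functions of the sample alone. Then there is a randomized function $\hat\Delta$ of $(D_1,D_2)$, whose definition involves only $f$, $n$ and $\tau$, such that $\hat\Delta-\Delta\to0$ in probability.*

The proof is given in S4. The statistic is a weighted distance between kernel density estimates computed from the two displays.

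For $\tau=n^{-\gamma}$ with $0<\gamma<1$, call $\gamma^*$ the *critical exponent* if Theorem 1 applies for $\gamma<\gamma^*$ and Theorem 2 applies for $\gamma>\gamma^*$.

**Proposition 1.** *Assume Condition 1.*

*(a) If $\epsilon$ has moments of all orders, then $\gamma^*=2/5$.*

*(b) If $f(x)=O(|x|^{-\nu-1})$ for some $\nu>2$, with a lower bound of the same order in at least one tail, then $\gamma^*=(2\nu+1)/(5\nu+4)$.*

*(c) The choice $\tau=n^{-1/3}$ always gives $R_n=O(n^{-1/9})$.*

*(d) If $f'$ is absolutely continuous, $\int(f'')^2/f<\infty$ and $n\tau^4\to0$, then $\mathrm{TV}\{D_k^0,\mathcal D(\boldsymbol\epsilon)\}\to0$.*

The proof is given in S5. For the smooth densities in (d), noise of size $n^{-1/3}$ therefore costs nothing asymptotically in any single diagnostic. Each display has the same limiting behavior as the centered true errors.

## 3 Inference

Let $\theta$ be a coordinate of $\beta_0$. Each candidate method $\lambda$ gives an estimator $\hat\theta_\lambda$ and a standard error $\mathrm{se}_\lambda$, both computed from the original sample. Put $T_\lambda=(\hat\theta_\lambda-\theta)/\mathrm{se}_\lambda$.

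A *rule* $\hat\lambda$ is a measurable, possibly randomized, function of $D=(D_1,\dots,D_J)$. The analyst reports $\hat\theta_{\hat\lambda}\pm z\,\mathrm{se}_{\hat\lambda}$, where $z=\Phi^{-1}(1-\alpha/2)$.

### 3.1 Selection with sufficient noise

**Condition 4.** (i) For each $\lambda$,
$$
T_\lambda=n^{-1/2}\sum_{i=1}^n h_\lambda(X_i,\epsilon_i)+o_P(1),\qquad E(h_\lambda\mid\epsilon)=0,\quad E(h_\lambda^2)=1 .
$$
(ii) For each $\delta>0$, the candidates can be divided into finitely many cells with the following property. For all large $n$, with probability at least $1-\delta$, $T_\lambda$ varies by at most $\delta$ within every cell.

Part (ii) is automatic for a finite list of methods. For a continuum of working densities it is the usual asymptotic equicontinuity condition.

Part (i) is the usual expansion for a slope. The efficient score of Kim (2023) is the sum of $-(f'/f)(\epsilon)\{m'(X)-Em'(X)\}$ and a function of $\epsilon$ alone. When there is an intercept, only the first term enters the expansion of the slopes. In a linear model with nonsingular $\Omega=\operatorname{Var}(X)$, the slope part of $U_k$ has the standard form
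$$
\Omega^{-1}n^{-1/2}\sum_{i=1}^n(X_i-EX)\psi_k(\epsilon_i)+o_P(1),\qquad E\psi_k=0,\quad E\psi_k^2<\infty . \tag{1}
$$
For OLS, $\psi_k(\epsilon)=\epsilon$. For a regular working density with location score $s$, $\psi_k=(s-Es)/Es'$. Expansion (1) and a consistent standard error imply part (i), whether or not the working density is correct.

**Theorem 3.** *Assume Conditions 1–4 and $R_n\le(\log n)^{-A}$. For every $x$,*
$$
\sup_{\hat\lambda}E\left|P(T_{\hat\lambda}\le x\mid D)-\Phi(x)\right|\to0 .
$$
*In particular, the coverage of the reported interval tends to $1-\alpha$, uniformly over all rules.*

### 3.2 Selection with insufficient noise

**Theorem 4.** *Consider a linear model with an intercept. Assume Conditions 1–3 and $R_n\ge(\log n)^A$. Suppose that two estimators, computed from the sample alone, satisfy (1) and have consistent standard errors. Let $\Gamma_{kl}=E(\psi_k\psi_l)$, and suppose that $\Gamma$ is nonsingular with $\Gamma_{11}\ne\Gamma_{22}$. Then, for any slope, some rule that chooses between the two estimators has limiting coverage strictly below $1-\alpha$.*

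Theorems 3 and 4 are proved in S5. The two candidates in Theorem 4 satisfy Condition 4. Hence the same pair of estimators gives valid inference for all rules on one side of the threshold and fails to do so on the other.

## 4 Examples

**Example 1. Critical exponents.** The Gumbel and normal mixture errors used by Kim (2023) have $\gamma^*=2/5$. The skew-$t$ errors with ten degrees of freedom used there have $\gamma^*=7/18$. Heavier tails require more noise, because isolated residuals can be followed from one display to the next.

**Example 2. OLS and an efficient fit.** Take one covariate and a nonnormal $f$. Let fit 1 be OLS and let fit 2 be efficient. Then $\Gamma_{11}=v$ and $\Gamma_{12}=\Gamma_{22}=1/I_f$. When $\tau=0$, the normal equations give
$$
|D_2|^2-|D_1|^2=\Delta+o_P(1).
$$
Thus the residual variances of the two fits already reveal $\Delta$. Such variances are among the quantities reported in the data analysis of Kim (2023).

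Suppose that the analyst keeps the efficient fit unless it raises the residual sum of squares by more than $z^2(v-1/I_f)$. This is a Hausman pretest. Let $G,G'$ be independent standard normal variables, and let $\varrho^2=1-1/(vI_f)$. The limiting coverage is
$$
(1-\alpha)^2+P\{|G|>z,\ |\varrho G+(1-\varrho^2)^{1/2}G'|\le z\}.
$$
For normal mixtures whose components move apart, $vI_f\to\infty$. The coverage of a 95% interval then approaches 90.25%. By Theorem 2, the same rule can be carried out whenever $\tau=n^{-\gamma}$ with $\gamma>2/5$.

**Example 3. Coverage close to zero.** Take one covariate and standard normal errors, and let fit 1 be OLS. Choose smooth compactly supported functions $\chi_2,\dots,\chi_J$ that are orthonormal under $f$ and orthogonal to $1$ and $\epsilon$. For $s>0$, define
$$
\hat\theta_k=\hat\theta_1+s\,\frac{\sum_i(X_i-\bar X)\chi_k(e_{1i})}{\sum_i(X_i-\bar X)^2}.
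$$
This is a one-step estimator with working score $\epsilon+s\chi_k(\epsilon)$. Since $E\chi_k'=E(\epsilon\chi_k)=0$, Taylor expansion gives (1) with this score as $\psi_k$. Each estimator has efficiency $1/(1+s^2)$.

When Theorem 2 applies, the analyst can identify the fit farthest from OLS with probability tending to one. Its studentized error converges in law to
$$
(G_1+sG_{k^*})/(1+s^2)^{1/2},
$$
where the $G_k$ are independent standard normal variables and $k^*$ maximizes $|G_k|$ over $2\le k\le J$. The limiting coverage tends to zero as $J$ increases, even if every candidate is 99% efficient. With $\tau=n^{-1/3}$, it equals $1-\alpha$ for every fixed $J$ and every rule.

## 5 Discussion

Choosing an error distribution by repeated inspection can invalidate inference on slopes, even when the analyst sees nothing but sorted residuals. Information leaks through comparisons between displays. Fresh noise of order $n^{-1/3}$ in each display removes this effect without changing any candidate estimator or interval.

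The protection does not extend to plots of residuals against covariates, or to inspection of the estimates before the choice is made. It also does not cover the intercept or the error variance, for which Condition 4(i) fails.

The results are asymptotic for a fixed model. The error bounds decrease slowly, and I have not studied small samples. The logarithmic window around the threshold remains open, as does the case of a single display without noise.

## Supporting Information

### S1 Notation and reductions

Put $\ell=\log n$. Constants $C$ may depend on the model and on $J$. The notation $x\lesssim y$ means that $x\le C\ell^By$ for large $n$, with an absolute exponent $B$. KL denotes Kullback–Leibler divergence, MI denotes mutual information, and $\phi$ is the standard normal density.

**Range of the noise level.** Condition 1 gives $\|f\|_\infty\le\int|f'|\le I_f^{1/2}$. Therefore
$$
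\kappa\ge1,\qquad \kappa\ge\min\{n,(\tau\|f\|_\infty)^{-1}\}. \tag{2}
$$
Thus $R_n\le1$ forces $\tau\ge n^{-2/5}/C$, while $\tau=n^{-9/20}$ gives $R_n\ge n^{1/4}/C$. The analyst can always increase the noise level by adding more noise to a display and applying $\mathcal D$ again. In both Theorems 1 and 2, we may therefore assume $\tau\ge n^{-9/20}$.

**Scaling.** Set
$$
\sigma=\tau/\sqrt2,\qquad \rho=(\sigma\sqrt n)^{-1},\qquad r=2\ell^3\rho,\qquad a_i=\epsilon_i/\sigma .
$$
Then $\rho=O(n^{-1/20})$ and $\rho^4\kappa=4R_n$. The density $f_a$ of $a_i$ has Fisher information $\sigma^2I_f$.

The bins now have width $\sqrt2$. Let $K(c)$ be the number of bins occupied by the coordinates of $c\in\mathbb R^n$. At most $\kappa$ bins have $np_j\ge1$. The number of observations in the other bins is binomial with mean at most $\kappa$. Hence $\|K(a)\|_q\le C(\kappa+q)$ for $q\ge1$. Also, $K(a+\xi)\le C(1+\max_i|\xi_i|)K(a)$. If $|\xi_i|\le1+|Z_i'|$ with standard normal $Z_i'$, it follows that
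$$
\|K(a+\xi)\|_q\lesssim\kappa\qquad(1\le q\le C\ell). \tag{3}
$$

**Truncation and rounding.** Condition on $\max_iL(X_i)\le\ell^2$, an event whose probability tends to one. The $X_i$ remain independent, with a common law $P_X$, and they remain independent of the errors. From now on, $X$ denotes $(X_1,\dots,X_n)$.

Let $\mathcal U$ be the set of vectors $u$ with coordinates in $n^{-1}\mathbb Z$ and $|u|\le\ell$. Then $\log|\mathcal U|\le C\ell$. Let $b_u(x)$ be
$$
\sigma^{-1}\{m(x;\beta_0)-m(x;\beta_0+n^{-1/2}u)\}
$$
minus its $P_X$-mean. Thus $b_u$ is centered and $|b_u|\le r$.

In each trial, replace $U_k$ by a nearest point $u_k\in\mathcal U$ before forming the residuals. When $|U_k|\le\ell-1$, this moves the residual vector by at most $C\ell^2/n=o(\tau)$ in Euclidean norm. Coupling the normal noise one trial at a time shows that the original and modified displays all agree with probability tending to one.

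Centering removes constant shifts. We may consequently take $D_k=\sigma\mathcal D(W_k)$, where
$$
W_k=\operatorname{sort}\{a+b_{u_k}(X)+Z_k'+Z_k''\}. \tag{4}
$$
Here $b_u$ acts coordinatewise, and $Z_k',Z_k''$ are fresh independent standard normal vectors.

### S2 Three lemmas

For fixed $c\in\mathbb R^n$, let $P_c$ be the law of $W=\operatorname{sort}(c+Z)$, where $Z$ is standard normal. Put $N_i(c)=\#\{j:|c_j-c_i|\le3\}$. The first lemma uses the blanket decomposition of Balle et al. (2019).

**Lemma 1.** *If $Eh(Z_i)=0$, then*
$$
E\left[E\{h(Z_i)\mid W\}^2\right]\le \frac{C}{N_i(c)}\,E\{h(Z_i)^2e^{3|Z_i|}\}.
$$

*Proof.* Translate so that $c_i=0$. Write $\phi(|y|+3)=\pi_0g_0(y)$, where $g_0$ is a density. Each of the $N_i(c)-1$ other neighbors satisfies $\phi(y-c_j)\ge\pi_0g_0(y)$. Its value can therefore be drawn from $g_0$ with probability $\pi_0$, and from a remainder density otherwise.

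Let $B$ consist of $i$ and the neighbors drawn from $g_0$, and put $l=|B|$. Reveal $B$, all values outside $B$, and the values $y_1,\dots,y_l$ in $B$ in random order. This information determines $W$.

Put $w(y)=\phi(y)/g_0(y)=\pi_0e^{3|y|+9/2}\ge\pi_0$. Given $B$, the vector $y$ has density $l^{-1}\sum_jw(y_j)$ with respect to $g_0^{\otimes l}$. The conditional mean of $h(Z_i)$ is $\sum_jh(y_j)w(y_j)/\sum_jw(y_j)$. Its second moment given $B$ is
$$
E_{g_0}\frac{\{\sum_jh(y_j)w(y_j)\}^2}{l\sum_jw(y_j)}
\le\frac{E_{g_0}(h^2w^2)}{\pi_0l},
$$
because $E_{g_0}(hw)=0$. Finally, $l-1$ is binomial, so $E(1/l)\le1/\{\pi_0N_i(c)\}$. Jensen's inequality completes the proof. ∎

Let $S_i=E(Z_i\mid W)$, viewed as an element of $L^2(P_c)$. Since $\sum_i1/N_i(c)\le K(c)$, Lemma 1 and Jensen's inequality give
$$
\sum_i\|S_i\|^2\le CK(c),\qquad \Big\|\sum_id_iS_i\Big\|\le|d|\quad(d\in\mathbb R^n). \tag{5}
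$$
Let $c'$ be obtained by adding $s\in[-1,1]$ to $c_i$. Taking $h(y)=e^{sy-s^2/2}-1$ gives
$$
\mathrm{KL}(P_{c'}\|P_c)\le\chi^2(P_{c'}\|P_c)\le Cs^2/N_i(c). \tag{6}
$$

The next lemma allows the covariates to be dependent, as they are after conditioning on earlier displays. Part (a) is a form of the known tensorization of strong data processing inequalities; see Raginsky (2016).

**Lemma 2.** *Let $X$ have any law whose divergence $H$ from $P_X^{\otimes n}$ is finite. Let $b$ take values in $[-r,r]$ or $[-r,r]^2$, with $r$ sufficiently small. Put $\xi_i=b(X_i)+Z_i'$, with independent standard normal noise. Let $Q$ be the law of $\xi_1$ when $X_1\sim P_X$.*

*(a) The divergence of the law of $\xi$ from $Q^{\otimes n}$ is at most $Cr^2H$.*

*(b) If $b$ is scalar, $a$ is fixed and $W=\operatorname{sort}(a+\xi+Z'')$, then*
$$
\mathrm{MI}(X;W)\le2H+Cr^2EK(a+\xi).
$$

*Proof.* First consider one coordinate, with input law $\mu$ and output law $Q_\mu$. We have
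$$
|\phi(y-b)-\phi(y)|\le Cr(1+|y|)e^{|y|}\phi(y),\qquad \phi(y-b)\ge e^{-|y|-1}\phi(y).
$$
Integrate the first bound against $|\mu-P_X|$ and the second against $P_X$. Together with Pinsker's inequality, this gives
$$
\mathrm{KL}(Q_\mu\|Q)\le\chi^2(Q_\mu\|Q)\le Cr^2\mathrm{TV}(\mu,P_X)^2\le Cr^2\mathrm{KL}(\mu\|P_X). \tag{7}
$$

Condition on $(X_{<i},\xi_{>i})$. Let $x_i$ be the expected divergence of the conditional law of $X_i$ from $P_X$. Let $y_i$ be that of $\xi_i$ from $Q$. By (7), $y_i\le Cr^2x_i\le x_i/2$.

Let $H_i$ be the divergence of the law of $(X_{\le i},\xi_{>i})$ from $P_X^{\otimes i}\otimes Q^{\otimes(n-i)}$. The chain rule gives $H_i-H_{i-1}=x_i-y_i$. Since $H_n=H$, we obtain $\sum_ix_i\le2H$. The chain rule and convexity also give $H_0\le\sum_iy_i$. This proves (a).

For (b), write $\xi_{-i}$ for all coordinates of $\xi$ except the $i$th. Then
$$
\mathrm{MI}(X_i;W\mid X_{<i})\le \mathrm{MI}(X_i;\xi_{-i},Z_i'\mid X_{<i})+\mathrm{MI}(X_i;W\mid X_{<i},\xi_{-i},Z_i').
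$$
The first term equals $\mathrm{MI}(X_i;\xi_{>i}\mid X_{<i})$, which is at most $x_i$.

In the second term, the conditioning determines the vector $c^{(i)}$ obtained from $a+\xi$ by subtracting $b(X_i)$ from coordinate $i$. Use $P_{c^{(i)}}$ as a reference law for $W$. By (6), this term is at most $Cr^2E\{1/N_i(c^{(i)})\}$. Every coordinate of $a+\xi$ in the same bin as $a_i+\xi_i$ is counted in $N_i(c^{(i)})$. Hence $\sum_i1/N_i(c^{(i)})\le K(a+\xi)$. Summing over $i$ proves (b). ∎

For fixed $a$, let $Q_{a,u}$ be the law of $\operatorname{sort}\{a+b_u(X')+Z'+Z''\}$, where $X'\sim P_X^{\otimes n}$ is a fresh sample.

**Lemma 3.** *When the $a_i$ are independent with density $f_a$,*
$$
E\max_{u\in\mathcal U}\mathrm{TV}(Q_{a,u},Q_{a,0})\lesssim\rho+\rho^2\kappa^{1/2}.
$$

*Proof.* Fix $u$ and $t\in[0,1]$. Put
$$
b_i=b_u(X_i'),\qquad \xi_i=tb_i+Z_i',\qquad c=a+\xi,\qquad d_i=d(\xi_i)=E(b_i\mid\xi_i).
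$$
Given $\xi_i=y$, the law of $b_i$ is tilted by $\exp(tb_iy-t^2b_i^2/2)$. Multiply this exponent by a parameter running from 0 to 1. The tilted mean starts at zero, and its derivative is the covariance of $b_i$ with $tb_iy-t^2b_i^2/2$. Therefore
$$
Ed_i=0,\qquad |d(y)|\le r^2(1+|y|). \tag{8}
$$

For a measurable set $B$, let $F(c)=P_c(B)$. Then $\partial_iF(c)=\int_BS_i\,dP_c$. Conditioning on $(a,\xi)$ gives
$$
\frac{d}{dt}E\{F(c)\mid a\}
=E\Big\{\sum_ib_i\partial_iF(c)\,\Big|\,a\Big\}
=E\Big\{\sum_id_i\partial_iF(c)\,\Big|\,a\Big\}.
$$
It follows that
$$
\mathrm{TV}(Q_{a,u},Q_{a,0})\le\int_0^1E(\Xi_t\mid a)\,dt,\qquad
\Xi_t=\Big\|\sum_id_iS_i\Big\|_{L^2(P_c)}. \tag{9}
$$

We bound the unconditional $q$th moment of $\Xi_t$, where $q=2\lceil\ell\rceil$. Two standard inequalities are used (Ledoux and Talagrand, 1991, Chapters 4 and 6). For fixed Hilbert space vectors $x_i$ and independent random signs, the norm of $\sum_i\pm x_i$ has $L^q$ norm at most $C(q\sum_i\|x_i\|^2)^{1/2}$. For independent nonnegative variables $Y_i$ and $s\ge1$,
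$$
\Big\|\sum_iY_i\Big\|_s\le Cs\Big(\sum_iEY_i+\|\max_iY_i\|_s\Big). \tag{10}
$$

The pairs $(c_i,d_i)$ are independent. Given $c$, the $S_i$ are therefore fixed, and the $d_i$ are independent with means $\mu_i=\mu(c_i)=E(d_i\mid c_i)$. Symmetrization and (5) yield
$$
\|\Xi_t\|_q\le C\sqrt q\,\big\|K(c)^{1/2}\max_i|d_i|\big\|_q+\Big\|\sum_i\mu_i^2\Big\|_{q/2}^{1/2}. \tag{11}
$$
By (3) and (8), the first term is $\lesssim\rho^2\kappa^{1/2}$.

For the second term, let $w=f_a^{1/2}$ and let $\tilde\xi$ be an independent copy of $\xi_1$. The density of $c_1$ is $f_c(x)=Ew^2(x-\xi_1)$. Since $Ed_1=0$,
$$
\mu(x)f_c(x)=E\big[d_1\{w^2(x-\xi_1)-w^2(x-\tilde\xi)\}\big].
$$
Factor the difference of squares and apply the Cauchy–Schwarz inequality. This gives
$$
\mu(x)^2f_c(x)\le4E\big[d_1^2\{w(x-\xi_1)-w(x-\tilde\xi)\}^2\big].
$$
Since $4\int(w')^2=\sigma^2I_f$, integration yields
$$
nE\mu_1^2\le n\sigma^2I_f\,E\{d_1^2(\xi_1-\tilde\xi)^2\}\le Cr^4\rho^{-2}\lesssim\rho^2 .
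$$
Jensen's inequality and (8) give $\|\max_i|\mu_i|\|_q\le\|\max_i|d_i|\|_q\lesssim\rho^2$. By (10), the second term in (11) is $\lesssim\rho$.

These bounds are uniform in $t$ and $u$. By (9), each $\mathrm{TV}(Q_{a,u},Q_{a,0})$ has $L^q$ norm $\lesssim\rho+\rho^2\kappa^{1/2}$. Taking the maximum costs a factor $|\mathcal U|^{1/q}\le C$. ∎

### S3 Proof of Theorem 1

We keep track of the information revealed in successive trials, as in Russo and Zou (2016). Let
$$
\mathcal F_k=(\boldsymbol\epsilon,V,u_1,W_1,\dots,u_{k-1},W_{k-1},u_k),\qquad \mathcal I_k=\mathrm{MI}(X;\mathcal F_k).
$$
Thus $\mathcal I_k$ is the expected divergence of the conditional law of $X$ from $P_X^{\otimes n}$. Since $X$ and $\boldsymbol\epsilon$ are independent, $\mathcal I_1\le\log n+\log|\mathcal U|$.

Apply Lemma 2(b) conditionally on $\mathcal F_k$. Revealing $u_{k+1}$ adds at most $\log|\mathcal U|$ to the information. Hence
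$$
\mathcal I_{k+1}\le3\mathcal I_k+Cr^2EK\{a+b_{u_k}(X)+Z_k'\}+\log|\mathcal U|.
$$
By (3), $\mathcal I_k\lesssim1+\rho^2\kappa$ for all $k\le J$.

This bound need not be small, but Lemma 2(a) multiplies it by $Cr^2$. With Pinsker's inequality, we obtain
$$
E\,\mathrm{TV}\{\operatorname{law}(W_k\mid\mathcal F_k),Q_{a,u_k}\}\le(Cr^2\mathcal I_k)^{1/2}\lesssim\rho+\rho^2\kappa^{1/2}.
$$
Lemma 3 allows $Q_{a,u_k}$ to be replaced by $Q_{a,0}$. By convexity, the same bound holds when we condition only on $(\boldsymbol\epsilon,V,W_1,\dots,W_{k-1})$.

For displays formed from the true errors, the corresponding conditional law is exactly $Q_{a,0}$. Replacing the conditional laws one at a time bounds the total variation distance between the joint laws by a quantity $\lesssim\rho+R_n^{1/2}$. This tends to zero when $A$ is large enough. ∎

### S4 Proof of Theorem 2

**Reduction to independent perturbations.** Let $\mathcal F=(\boldsymbol\epsilon,u_1,u_2)$, and write $E_*$ for expectation given $\mathcal F$. We have $\mathrm{MI}(X;\mathcal F)\le2\log|\mathcal U|$. Apply Lemma 2(a) with $b=(b_{u_1},b_{u_2})$. It allows $X$ in (4) to be replaced by a fresh sample, at a total variation cost $\lesssim\rho$, jointly with $\mathcal F$.

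Given $\mathcal F$, the resulting pairs $(b_{1i},b_{2i})$ are independent, identically distributed and centered. Define $\Delta_n$ by
$$
E_*(b_{1i}-b_{2i})^2=\rho^2\Delta_n .
$$
By Condition 2 and dominated convergence, $\Delta_n-\Delta\to0$ in probability. It suffices to estimate the $\mathcal F$-measurable variable $\Delta_n$.

Add a single independent $N(0,2/n)$ variable to all entries of $D_k/\sigma$. This restores the mean of the noise. Omitting the average $\bar b_k$ then costs at most $E(\sqrt n|\bar b_k|)\le r$ in total variation. We may thus suppose that we observe the sorted values of
$$
w_{ki}=a_i-\bar a+b_{ki}+\sqrt2Z_{ki},\qquad k=1,2.
$$
Since $\bar a=O_P(\rho)$, we work on the event $|\bar a|\le r$.

**A weight function.** Put $\eta=\ell^{-7}$ and
$$
\Lambda(x)=nEe^{-\eta|x-a_1|},\qquad g=\frac1{1+\Lambda},\qquad M=nEg(a_1).
$$
Then $g(x)\le g(y)e^{\eta|x-y|}$ for all $x,y$. We claim that $\kappa\lesssim M$.

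Call bin $k$ a peak if $p_j\le p_ke^{\eta|j-k|}$ for all $j$. Because the bins have width $\sqrt2>1$, we have $\Lambda\le Cnp_k/\eta$ on a peak. Therefore
$$
M\ge \frac{\eta}{C}\sum_{k\text{ peak}}\min(1,np_k).
$$
For any $j$, a maximizer $k$ of $p_ke^{-\eta|j-k|}$ is a peak, by the triangle inequality. It also satisfies $p_j\le p_ke^{-\eta|j-k|}$. Hence
$$
\kappa\le\sum_{k\text{ peak}}\sum_j\min(1,np_ke^{-\eta|j-k|})\le\frac{C\ell}{\eta}\sum_{k\text{ peak}}\min(1,np_k).
$$
This proves the claim. For large $A$, it follows that
$$
\rho^4M\to\infty,\qquad\text{that is,}\qquad M^{1/2}=o(\rho^2M). \tag{12}
$$

**The statistic.** Norms and inner products below are those of $L^2(g(x)\,dx)$. Define
$$
\zeta_i=\phi(\cdot-w_{1i})-\phi(\cdot-w_{2i}),\qquad \Psi=\Big\|\sum_i\zeta_i\Big\|^2 .
$$
The statistic $\Psi$ depends only on the two sorted samples. With $\bar\zeta_i=E_*\zeta_i$ and $\Theta=\sum_i\bar\zeta_i$,
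$$
E_*\Psi=\sum_iE_*\|\zeta_i\|^2-\sum_i\|\bar\zeta_i\|^2+\|\Theta\|^2. \tag{13}
$$

**The first term of (13).** For $s=(s_1,s_2)$, let
$$
k(x;s)=E\{\phi(x-s_1-\sqrt2Z_{11})-\phi(x-s_2-\sqrt2Z_{21})\}^2 .
$$
For $|s|\le1$, this function and its first three derivatives in $s$ are bounded by $Ce^{-2|x|}$. A normal integral gives
$$
\int k(x;s)\,dx=\pi^{-1/2}\{1-3^{-1/2}e^{-(s_1-s_2)^2/12}\}.
$$
The quadratic term of this expression is $c_0(s_1-s_2)^2$, where $c_0=(12\sqrt{3\pi})^{-1}$.

Put $B(y)=\int g(y+x)k(x;0)\,dx$, so that $|B|+|B'|\le Cg$. Expand $\int g(a_i+x)k(x;s)\,dx$ about zero, evaluate at $s=(b_{1i}-\bar a,b_{2i}-\bar a)$, and take $E_*$. Because $k(x;(t,t))=k(x-t;0)$, the linear term contributes $-\bar aB'(a_i)$. In the quadratic term, replacing $g(a_i+x)$ by $g(a_i)$ causes an error of at most $C\eta r^2g(a_i)$. Thus
$$
E_*\|\zeta_i\|^2=B(a_i)-\bar aB'(a_i)+\{c_0\rho^2\Delta_n+O(\eta r^2+r^3)\}g(a_i),
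$$
where $\eta r^2+r^3=o(\rho^2)$.

Since $g\le1$, the sums of $g(a_i)$, $B(a_i)$ and $B'(a_i)$ each have variance at most $CM$. Integration by parts and the Cauchy–Schwarz inequality give
$$
n|EB'(a_1)|\le n\{EB(a_1)^2\,\sigma^2I_f\}^{1/2}\le CM^{1/2}/\rho .
$$
Consequently $\bar a\sum_iB'(a_i)=O_P(M^{1/2})$. By (12),
$$
\sum_iE_*\|\zeta_i\|^2=nEB(a_1)+c_0\rho^2M\Delta_n+o_P(\rho^2M). \tag{14}
$$

**The other terms of (13).** Let $\phi_3$ be the $N(0,3)$ density. Expand $\bar\zeta_i$ in $b_{1i}$ and $b_{2i}$. The constant terms cancel, and the linear terms have mean zero. The integral remainder has the form
$$
\bar\zeta_i=\int\phi_3''(\cdot-a_i-y)\,\omega(dy).
$$
Here $\omega$ is a signed measure on $[-2r,2r]$ with total variation norm at most $r^2$, and it does not depend on $i$. Therefore
$$
\|\bar\zeta_i\|^2\le Cr^4g(a_i),\qquad \|\Theta\|\le Cr^2\Big\|\sum_i\phi_3''(\cdot-a_i)\Big\|.
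$$
The square of the last norm has expectation at most $CM+n^2\|\phi_3'*f_a'\|^2$. Moreover,
$$
(\phi_3'*f_a')^2\le(|\phi_3'|*f_a)\,\big[|\phi_3'|*\{(f_a')^2/f_a\}\big],\qquad n(|\phi_3'|*f_a)\,g\le C\Lambda g\le C .
$$
Hence $n^2\|\phi_3'*f_a'\|^2\le Cn\sigma^2=C\rho^{-2}\le CM$. The last two terms of (13) are therefore $O_P(r^4M)=o_P(\rho^2M)$.

**Fluctuations.** Put $\zeta_i^\circ=\zeta_i-\bar\zeta_i$. We have
$$
|\zeta_i^\circ(x)|\le Ce^{5|Z_{1i}|+5|Z_{2i}|}e^{-3|x-a_i|}.
$$
Let $\tilde\zeta_j^\circ$ denote conditionally independent copies. The bound on $g(x)/g(y)$ gives
$$
E_*\|\zeta_i^\circ\|^4\le Cg(a_i)^2,\qquad
E_*\langle\zeta_i^\circ,\tilde\zeta_j^\circ\rangle^2\le Cg(a_i)g(a_j)e^{-2|a_i-a_j|}.
$$
Set $\Upsilon=\sum_{i,j}g(a_i)g(a_j)e^{-2|a_i-a_j|}$. Then
$$
E\Upsilon\le M+nE\{g(a_1)^2\Lambda(a_1)\}\le2M.
$$
By conditional independence and centering, $\|\sum_i\zeta_i^\circ\|^2$ has conditional variance at most $C\Upsilon$.

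The conditional covariance operator of $\sum_i\zeta_i^\circ$ has squared Hilbert–Schmidt norm $\sum_{i,j}E_*\langle\zeta_i^\circ,\tilde\zeta_j^\circ\rangle^2\le C\Upsilon$. Thus $\langle\Theta,\sum_i\zeta_i^\circ\rangle$ has conditional variance at most $C\|\Theta\|^2\Upsilon^{1/2}$. It follows that
$$
\Psi-E_*\Psi=O_P(M^{1/2}+r^4M)=o_P(\rho^2M).
$$
Together with (13) and (14), this proves the theorem for
$$
\hat\Delta=\frac{\Psi-nEB(a_1)}{c_0\rho^2M}. \qquad ∎
$$

### S5 Remaining proofs

**Proof of Proposition 1.** For every $x>0$,
$$
\kappa\le2x/\tau+2+nP(|\epsilon|>x).
$$
In (a), take $x=n^\delta$ with arbitrarily small $\delta>0$. Together with (2), this gives $R_n=n^{5\gamma-2+o(1)}$.

In (b), take $x=(n\tau)^{1/(\nu+1)}$, which gives $\kappa\le Cx/\tau$. The bins between $x$ and $2x$ in the heavy tail give a lower bound of the same order. Thus $R_n$ is of order $n^{\{\gamma(5\nu+4)-(2\nu+1)\}/(\nu+1)}$.

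In (c), take $x=(n\tau)^{1/3}$. Chebyshev's inequality gives $\kappa=O(n^{5/9})$, as required.

For (d), let $f_s$ be the convolution of $f$ with the $N(0,s)$ density. Then $\partial_s\sqrt{f_s}=f_s''/(4\sqrt{f_s})$. The Cauchy–Schwarz inequality gives $\int(f_s'')^2/f_s\le\int(f'')^2/f$. The Hellinger distance between $f$ and $f_{\tau^2}$ is therefore $O(\tau^2)$. Their $n$-fold products are at total variation distance $O(\sqrt n\,\tau^2)$. ∎

**Proof of Theorem 3.** For fixed $\lambda$, the law of large numbers gives $n^{-1}\sum_iE(h_\lambda^2\mid\epsilon_i)\to1$. For each $\delta>0$, the conditional Lindeberg sum has expectation $E\{h_\lambda^21(|h_\lambda|>\delta\sqrt n)\}\to0$. Hence
$$
E\left|P(T_\lambda\le x\mid\boldsymbol\epsilon)-\Phi(x)\right|\to0. \tag{15}
$$

Fix $\delta>0$, and choose a representative $\lambda_j$ from each cell $\mathcal C_j$ in Condition 4. For any rule and any measurable set $B$,
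$$
P(T_{\hat\lambda}\le x,\ D\in B)\le\delta+\sum_jP\{T_{\lambda_j}\le x+\delta,\ \hat\lambda(D)\in\mathcal C_j,\ D\in B\}.
$$
Apply Theorem 1, taking $V$ to be the vector of indicators of the events $T_{\lambda_j}\le x\pm\delta$. It replaces $D$ by $D^0$, with an error that is uniform in $B$ and in the rule.

Given $\boldsymbol\epsilon$, the variables $V$ and $D^0$ are independent. By (15), the upper bound is therefore
$$
\delta+\Phi(x+\delta)P(D\in B)+o(1).
$$
The same argument gives the lower bound $\Phi(x-\delta)P(D\in B)-\delta-o(1)$. Take the supremum over $B$ and the rules, and then let $\delta\to0$. ∎

**Proof of Theorem 4.** The slope parts of $U_1,U_2$ converge jointly to $\Omega^{-1/2}G_1,\Omega^{-1/2}G_2$. These limits are centered normal, with $\operatorname{Cov}(G_k,G_l)=\Gamma_{kl}I$. Put
$$
\omega^2=\Gamma_{11}-2\Gamma_{12}+\Gamma_{22},\qquad G=(G_1-G_2)/\omega .
$$
By Theorem 2, $\hat\Delta/\omega^2$ converges to $|G|^2$. Jointly, the studentized errors converge to $T_k^*=e^{\rm T}G_k/\Gamma_{kk}^{1/2}$ for some unit vector $e$.

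The correlation $\varrho_k$ between $T_k^*$ and $e^{\rm T}G$ satisfies
$$
1-\varrho_k^2=\frac{\det\Gamma}{\omega^2\Gamma_{kk}}>0 .
$$
In particular, $\varrho_1^2\ne\varrho_2^2$.

The functions $\pi_k(y)=P(|T_k^*|\le z\mid|G|^2=y)$ are continuous, and both have mean $1-\alpha$. Normal regression of $G$ on $T_k^*$ gives
$$
\operatorname{Cov}\{\pi_k(|G|^2),|G|^2\}=\varrho_k^2E\big[1(|T_k^*|\le z)\{(T_k^*)^2-1\}\big]=-2z\phi(z)\varrho_k^2 .
$$
Thus $\pi_1\ne\pi_2$. Because their means agree, $\pi_1<\pi_2$ on some open interval $B\subset(0,\infty)$.

Report fit 1 when $\hat\Delta/\omega^2\in B$, and fit 2 otherwise. The limiting coverage is
$$
1-\alpha+E\big[(\pi_1-\pi_2)(|G|^2)\,1(|G|^2\in B)\big]<1-\alpha. \qquad ∎
$$
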